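# The equitability of the maximal information coefficient under Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure of dependence is useful for ranking relationships when its value reflects how noisy a relationship is rather than what shape it has. Simulations suggest that the maximal information coefficient roughly has this property, called equitability, with respect to $R^2$. Reshef et al. [2] asked on which relationships its population value $\mathrm{MIC}_*$ is equitable, and why.

In this paper we answer that question for functional relationships with independent Gaussian noise in the response. We prove that, at every $R^2$, no function scores higher than a balanced step. We compute $\mathrm{MIC}_*$ for the bivariate normal, where a single cut at the median is optimal. We then sort all relationships in the model by one parameter, which measures how little of the signal variance is due to outliers, and find the exact interpretable intervals of $\mathrm{MIC}_*$ at each level of that parameter. On the smallest of the resulting classes, which contains lines, symmetric sigmoids, balanced steps and cosines of unbounded frequency, $\mathrm{MIC}_*$ confines $R^2$ to an interval of length less than $0.3$.

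In the same model, we give a necessary and sufficient condition for $\mathrm{MIC}_*$ to have non-trivial worst-case equitability on a family of functions. We also show that it becomes perfectly equitable on smooth, stationary, mixing Gaussian random functions as their bandwidth tends to zero.

## 1 Introduction

An analyst with many variables can follow up on only a few of the relationships among them, and usually picks those few by sorting on a score. If the score favors some shapes over others, so does the follow-up. The maximal information coefficient (MIC) was proposed in [1] to avoid this bias. Its aim is *equitability*: noisy functional relationships with similar $R^2$ should receive similar scores, whatever the underlying function.

How well MIC meets this aim has been disputed. Kinney and Atwal [5] proved that no non-trivial measure of dependence is a function of $R^2$ alone when the noise may depend arbitrarily on the signal. Murrell et al. [6] showed that this obstruction depends on the noise model. Other work has studied different notions of relationship strength [7], or exhibited noisy relationships to which MIC gives a perfect score [8]. Reshef et al. [3] made approximate equitability precise through the *interpretable interval*, the range of $R^2$ values compatible with a given score. In [2] they introduced the population value $\mathrm{MIC}_*$ of the statistic (see [9] for a correction to the consistency proof).

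The evidence that $\mathrm{MIC}_*$ has short interpretable intervals is numerical and comes from finite lists of functions [2, 4]. The paper [2] closes by asking for a theory that says where $\mathrm{MIC}_*$ is equitable and why. The difficulty is that $\mathrm{MIC}_*$ is a supremum over partitions of every size, and this supremum must in turn be optimized over functions. To our knowledge, its value was not known even for the bivariate normal.

Here we develop such a theory for relationships $Y=f(X)+\sigma Z$, where $Z$ is standard normal and independent of $X$, and $f(X)$ has finite variance. It rests on three results.

1. At every $R^2$, the largest value of $\mathrm{MIC}_*$ over all functions and all laws of $X$ is the capacity, in bits, of the Gaussian channel with antipodal binary input. A balanced step attains it.
2. For the bivariate normal, the supremum defining $\mathrm{MIC}_*$ is attained by one cut at the median. Its value lies between $1-1.044\sqrt{1-R^2}$ and $1-\sqrt{1-R^2}$.
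3. This Gaussian curve, with the signal-to-noise ratio discounted by a quantity we call the *bulk fraction*, is a sharp lower bound on $\mathrm{MIC}_*$. Together with the first result, it gives the exact interpretable intervals at every level of the bulk fraction.

We use these results to bound the number of bins needed to compute $\mathrm{MIC}_*$ when the bulk fraction is positive, a second question raised in [2]. We then characterize the families of functions on which $\mathrm{MIC}_*$ has any worst-case equitability, and we find its limit on Gaussian random functions of small bandwidth. An example shows that the upper bound fails completely if noise is also added to $X$.

The first two results have close relatives in information theory. Wu and Verdú [10] studied the capacity of the Gaussian channel with $k$ input points, and Singh et al. [11] studied the channel with quantized output. Our upper bound says that either capacity, divided by $\log_2 k$, is at most that of antipodal signalling. Kindler et al. [12] proved that half-spaces are the most informative one-bit functions of a Gaussian vector among functions with a given mean. Our second result is one-dimensional, but it compares partitions of all sizes and all cell probabilities. The analogous per-bit statement on the Boolean cube is false [13].

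## 2 Preliminaries

Information is measured in nats. We write $\varphi$ and $\Phi$ for the density and distribution function of a standard normal variable $Z$. We write $h$ for binary entropy and $d(p\|q)$ for binary relative entropy, and we set
$$\delta(p)=d(p\|\tfrac12)=\ln2-h(p)\ \ge\ \tfrac12(1-2p)^2 .$$
We also use
$$\mathcal H(a,b)=(a+b)\,h\!\left(\frac a{a+b}\right)=\inf_{0<\eta<1}\big[-a\ln(1-\eta)-b\ln\eta\big],\tag{1}$$
which is homogeneous of degree one and increasing in each argument.

For a partition $P$ of the line into $|P|$ intervals, $Y|_P$ denotes the interval containing $Y$. We need two facts from [2]. The first (Theorems 3 and 4 there) can serve as a definition:
$$\mathrm{MIC}_*(X,Y)=\sup_{2\le|P|<\infty}\frac{\max\{I(X;Y|_P),\ I(X|_P;Y)\}}{\ln|P|}.\tag{2}$$
The second (Theorem 2 and Appendix B there) is that $\mathrm{MIC}_*$ is uniformly continuous in total variation. So is the mutual information of a pair in which one coordinate takes at most $k$ values, for fixed $k$.

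A *signal* is a pair $(X,f)$, where $X$ is a random variable on $[0,1]$ and $f$ is a Borel function with $0<\operatorname{Var}f(X)<\infty$. Its *standardization* $T$ is $f(X)$ shifted and scaled to have mean 0 and variance 1. A *relationship* is a pair $(X,Y)$ with $Y=f(X)+\sigma Z$, where $\sigma>0$ and $Z$ is independent of $X$. We describe its strength by any of
$$s=\frac{\operatorname{Var}f(X)}{\sigma^2},\qquad R^2=\frac s{1+s},\qquad \theta=\sqrt{1-R^2}=\frac1{\sqrt{1+s}}.$$
Every relationship satisfies the capacity bound $I(X;Y)\le\frac12\ln(1+s)$.

We quantify equitability as in [3]. Given a set of relationships, the *reliable interval* at $r$ is the smallest closed interval containing the scores of all members with $R^2=r$. The *interpretable interval* at a score $y\in(0,1)$ is the smallest closed interval containing every $r$ whose reliable interval contains $y$. The *worst-case length* is the supremum of the lengths of the interpretable intervals. A worst-case length of 0 is perfect equitability, and a length of 1 gives no guarantee.

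## 3 The range of $\mathrm{MIC}_*$ at a given $R^2$

In this section we find how high and how low $\mathrm{MIC}_*$ can be at a given noise level. We first define the two curves that appear in the answer. We then establish the upper bound, treat the bivariate normal, and use it to obtain a sharp lower bound.

### 3.1 Two reference curves

**Definition 3.1.** Let $B$ be uniform on $\{-1,1\}$ and independent of $Z$. For $s\ge0$, define
$$c(s)=\frac{I(B;\sqrt s\,B+Z)}{\ln2},\qquad g(s)=1-\frac{\mathbf E\,h(\Phi(\sqrt s\,Z))}{\ln 2}.$$

Both functions increase continuously and strictly from 0 to 1. The second is close to a simple function of $R^2$.

**Proposition 1.** *With $\theta=(1+s)^{-1/2}$, we have*
$$\max\{1-1.044\,\theta,\ 0.918(1-\theta)\}\le g(s)\le1-\theta .$$

*Proof.* See Lemma B.1. ∎

### 3.2 The ceiling: no relationship scores above a balanced step

A *balanced step* is a signal for which $f$ is constant on each of two complementary intervals, each of probability $1/2$.

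**Theorem 1.** *Every relationship satisfies $\mathrm{MIC}_*(X,Y)\le c(s)$. Equality holds for a balanced step.*

We prove this in Appendix A and describe the idea here. A partition of either axis into $k$ bins lets us write the signal as a mixture of $k$-valued signals without losing information. It therefore suffices to show that a $k$-valued input to the Gaussian channel carries at most $c(s)\ln k$ nats. For $k=2$ this says that balanced inputs are best, which we prove by comparing two diffusions. For larger $k$, an input that beat the bound would be nearly uniform. Two of its values would then be close enough to be confused too often.

### 3.3 The bivariate normal: one cut is optimal

**Theorem 2.** *If $(X,Y)$ is bivariate normal with correlation $\rho\in(-1,1)$, then*
$$\mathrm{MIC}_*(X,Y)=g\!\left(\frac{\rho^2}{1-\rho^2}\right),$$
*and the supremum in (2) is attained by cutting either variable at its median.*

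The proof is in Appendix B. We reveal the bin containing $Y$ through a sequence of binary cuts. A Gaussian conditioned on an interval is less spread out than the original, so no later cut is more informative than the first median cut. This settles the case where $|P|$ is a power of two. An odd number of bins forces an unbalanced cut, which can be slightly more informative per unit of entropy. The main work is to show that the following cut loses more than the unbalanced cut gains.

### 3.4 The floor and the interpretable intervals

No positive lower bound can depend on $R^2$ alone. A very high, very narrow spike can supply almost all of the variance of $f(X)$ while barely changing the joint distribution. The following parameter discounts variance of this kind.

**Definition 3.2.** Let $m$ be the median of $Y$ and let $v=\operatorname{Var}f(X)$. The *bulk fraction* of a relationship is the largest $b\in[0,1]$ such that
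$$\mathbf E\min\{(f(X)-m)^2,a\}\ \ge\ \mathbf E\min\{b\,v\,Z^2,a\}\qquad\text{for all }a>0 .$$
We write $\mathcal Q_b$ for the set of relationships with bulk fraction at least $b$.

The class $\mathcal Q_0$ contains every relationship. The bulk fraction depends on the signal only through the law of $f(X)$, so it does not matter how quickly $f$ oscillates.

**Proposition 2.** *At every noise level, the bulk fraction is*

*(a) equal to 1 if $T$ is uniform on $\{-1,1\}$;*

*(b) equal to 1 if $T$ has an even density $q$ and $q/\varphi$ is unimodal on $(0,\infty)$;*

*(c) at least $1/(12L^2)$ if $T$ has a density bounded by $L$.*

*Proof.* In (a) and (b), $m$ is the center of symmetry, and (a) is Jensen's inequality.

Part (b) is the cut criterion of Karlin and Novikoff [14]. The set $\{t>0:q>\varphi\}$ is an interval with endpoints $t_1,t_2$. It is bounded, because $q$ and $\varphi$ have the same mass and second moment. Subtract from $u\mapsto\min\{u,a\}$ the affine function that agrees with it at $t_1^2$ and $t_2^2$. At $u=t^2$, the product of the difference with $q(t)-\varphi(t)$ is non-negative. The affine part integrates to zero against $q-\varphi$, and (b) follows.

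In (c), the distance from $T$ to any fixed point stochastically dominates $|U|$, where $U$ is uniform on $[-\frac1{2L},\frac1{2L}]$. Apply (b) to the standardization of $U$. ∎

For uniform $X$, the class $\mathcal Q_1$ thus contains the non-constant lines, the sigmoids $\tanh(A(x-\frac12))$, and $\cos(\pi Nx)$ for every integer $N\ge1$. It also contains square, triangle and sawtooth waves with any whole number of periods. We can now state the main result.

**Theorem 3.** *Let $b\in[0,1]$. On $\mathcal Q_b$, the reliable interval of $\mathrm{MIC}_*$ at $R^2=s/(1+s)$ is exactly*
$$[\,g(bs),\ c(s)\,].$$
*Consequently, the interpretable interval at $y\in(0,1)$ is exactly*
$$\left[\frac{c^{-1}(y)}{1+c^{-1}(y)},\ \ \frac{g^{-1}(y)}{b+g^{-1}(y)}\right].$$
*The cut at the median of $Y$ already scores at least $g(bs)$.*

*Proof.* See Appendix C. ∎

This explains where the equitability comes from. The median cut, with the $x$-axis left unpartitioned, sees only the law of $f(X)$. On $\mathcal Q_1$ it guarantees a score of about $1-\sqrt{1-R^2}$ at any frequency. The normalization by $\ln|P|$ then stops finer partitions from lifting any function above the step.

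**Corollary 1.** *The worst-case length of $\mathrm{MIC}_*$ on $\mathcal Q_1$ is less than $0.3$.*

*Proof.* Put $x=1-y$. The capacity bound shows that the left endpoint is at least $1-4^{x-1}$. Proposition 1 shows that the right endpoint is at most $1-0.917x^2$. So the length is at most $4^{x-1}-0.917x^2$.

For $x\le\frac12$ we have $4^x\le1+1.387x+1.23x^2$, and the length is at most $0.25+0.347x-0.609x^2\le0.2995$. For $x\ge\frac12$ we have $4^x\le4x$, and the length is at most $x-0.917x^2\le0.273$. ∎

Numerically, the formula in Theorem 3 gives a worst-case length of about $0.27$.

Two comparisons on $\mathcal Q_1$ put this in context. Distance correlation has worst-case length 1, because at every fixed $R^2$ it tends to zero along $\cos(\pi Nx)$. Mutual information has worst-case length at least $1/4$. Indeed, on a balanced step it tends to $\ln2$ as $R^2\to1$, and $\ln 2$ is its value on a Gaussian signal with $R^2=3/4$.

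### 3.5 How many bins are needed

The algorithm of [2] truncates the supremum (2) at a heuristically chosen size. The floor gives a rigorous stopping point.

**Corollary 2.** *On $\mathcal Q_b$ with $b>0$, the supremum (2) may be restricted to $|P|\le(1+s)^{1/(2g(bs))}$. On $\mathcal Q_1$, five bins suffice whenever $R^2\le0.9$.*

*Proof.* A partition of size $k$ scores at most $\ln(1+s)/(2\ln k)$, while the median cut scores at least $g(bs)$. This gives the first claim. For the second we need $\ln(1/\theta)\le g(s)\ln6$ for $0.316\le\theta\le1$. Use the first lower bound of Proposition 1 on $[0.316,0.65]$ and the second on $[0.65,1]$. Since $\ln(1/\theta)$ is convex, it suffices to check the endpoints, where the inequalities hold. ∎

## 4 The families on which $\mathrm{MIC}_*$ is equitable

We now turn from the classes $\mathcal Q_b$ to arbitrary families of signals and to randomly chosen ones. Both arguments use the following observation.

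**Proposition 3.** *For a fixed signal, $\mathrm{MIC}_*$ is non-decreasing in $R^2$.*

*Proof.* Let $Y'=Y+N$ with $N$ an independent Gaussian. Data processing gives $I(X|_P;Y')\le I(X|_P;Y)$. Since $N$ is independent of $X$, we also have $I(X;Y'|_P)\le I(X;Y'|_P\mid N)$. The right side is an average of $I(X;Y|_{P'})$ over translates $P'$ of $P$. ∎

### 4.1 A necessary and sufficient condition

**Theorem 4.** *Let $\mathcal F$ be a non-empty family of signals, each taken at all noise levels. The worst-case length of $\mathrm{MIC}_*$ is less than 1 if and only if*
$$\inf_{(X,f)\in\mathcal F}\frac{\mathbf E|f(X)-\mathbf Ef(X)|}{\sqrt{\operatorname{Var}f(X)}}>0 .$$

*Proof.* See Appendix D. ∎

Variance carried by rare events is therefore the only way for $\mathrm{MIC}_*$ to lose all worst-case equitability in this model. No condition on smoothness or frequency is needed.

### 4.2 Randomly chosen functions

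The simulations in [2] draw functions from a Gaussian process and find that the scores change little with its bandwidth. For noise in the response, we can identify the limiting curve.

**Theorem 5.** *Let $\xi$ be a centered stationary Gaussian process with unit variance, continuously differentiable paths, and covariance tending to zero at infinity. Let $f_a(x)=\xi(x/a)$. Let $X_a$ be either uniform on $[0,1]$ or distributed by arc length along the graph of $f_a$. Then, for almost every path of $\xi$,*
$$\sup_{\sigma>0}\left|\mathrm{MIC}_*\big(X_a,f_a(X_a)+\sigma Z\big)-g\!\left(\frac{R^2}{1-R^2}\right)\right|\longrightarrow0\qquad\text{as }a\to0 .$$

*Proof.* See Appendix E. ∎

### 4.3 Noise in both coordinates

The papers [2, 4] also consider pairs $(X+\sigma Z',\,f(X)+\sigma Z)$ with $Z'$ an independent standard normal. There $R^2$ is the squared correlation between the response and $f(X+\sigma Z')$. No ceiling below 1 holds in that model, even when $f(X)$ is uniformly distributed.

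To see this, let $X$ be uniform and let $\omega$ be the sawtooth of period 1 that rises from $-1$ to $1$. Put $f_N(x)=\omega(2Nx)$ for $x<\frac12$ and $f_N(x)=\omega(2Nx)+\operatorname{sgn}\omega(2Nx)$ for $x\ge\frac12$. Then $f_N(X)$ is uniform on $[-2,2]$.

The event that the response lies in $[-1,1]$ predicts the event $X+\sigma Z'<\frac12$ with error probability $O(\sigma)$. So $\mathrm{MIC}_*\to1$ as $\sigma\to0$, uniformly in $N$. Yet for fixed $\sigma$, the Riemann–Lebesgue lemma gives $\mathbf E[f_N(X+\sigma Z')\mid X]\to0$ as $N\to\infty$, and hence $R^2\to0$.

## 5 Conclusion

The case for ranking relationships by the maximal information coefficient has rested on simulation. For independent Gaussian noise in the response, we have given its population value a theory with the following parts.

- A sharp upper bound at every $R^2$, and the exact value on the bivariate normal.
- The exact interpretable intervals on each class $\mathcal Q_b$, with a stopping rule for the computation when $b>0$.
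- A characterization of the families with non-trivial worst-case equitability.
- Perfect equitability in the small-bandwidth limit for the random functions of Theorem 5.

These results support part of each side of the earlier debate. The equitability of $\mathrm{MIC}_*$ is real, and it is uniform over functions of unbounded frequency. It is also only approximate, and spikes can destroy it.

Several questions remain. Our sharp bounds use the Gaussian form of the noise, and we do not know the envelopes for other noise laws. With noise in both coordinates, Section 4.3 shows that a guarantee must involve more than the law of $f(X)$. Finally, we have not treated the widening of the intervals at finite sample sizes.

## A Proof of Theorem 1

We first bound the information carried by inputs with finitely many values, and then reduce the theorem to that case. We use the formula of Guo, Shamai and Verdú [15]: for $T$ of finite variance,
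$$I(T;\sqrt s\,T+Z)=\frac12\int_0^s\mathbf E\operatorname{Var}(T\mid\sqrt r\,T+Z)\,dr,\tag{3}$$
and the integrand is non-increasing in $r$. In particular, $c$ is concave.

**Lemma A.1.** *The function $e^{s/2}(1-c(s))$ is non-increasing. In particular, $c(s)\ge1-e^{-s/2}$.*

*Proof.* By homogeneity,
$$(1-c(s))\ln2=\int\mathcal H\big(\tfrac12\varphi(y-\sqrt s),\tfrac12\varphi(y+\sqrt s)\big)dy=\tfrac12e^{-s/2}\,\mathbf E\,\mathcal H\big(e^{\sqrt sZ},e^{-\sqrt sZ}\big).$$
It suffices to show that the even function $\mathcal H(e^y,e^{-y})$ decreases for $y\ge0$. With $x=e^{2y}$, its derivative is $e^{-y}[x\ln(1+1/x)-\ln(1+x)]$. The bracket vanishes at $x=1$. For $x\ge1$ its derivative in $x$ is $\ln(1+1/x)-\frac2{1+x}\le\frac1x-\frac2{1+x}\le0$. ∎

The next lemma is a natural statement about binary signalling and may be known. We prove it by a mean comparison of diffusions in the style of Hajek [16].

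**Lemma A.2.** *If $S$ takes two values and has variance $s$, then $I(S;S+Z)\le c(s)\ln2$.*

*Proof.* Let $T$ take the values $\pm A$ with probabilities $p$ and $1-p$, so that its variance is $v=4p(1-p)A^2$. Let $u_A(s,v)=\mathbf E\operatorname{Var}(T\mid\sqrt sT+Z)$. Bayes' rule and the symmetry of $Z$ give
$$u_A(s,v)=e^{-A^2s/2}\,\mathbf E\frac{v}{pe^{A\sqrt sZ}+(1-p)e^{-A\sqrt sZ}}=e^{-A^2s/2}\,\mathbf E\frac{v\cosh(A\sqrt sZ)}{1+(v/A^2)\sinh^2(A\sqrt sZ)} .$$
This function is smooth on $[0,\infty)\times[0,A^2]$ and concave in $v$.

Now observe $rT+W_r$ continuously in $r$, where $W$ is a Brownian motion. The posterior mean $M_r$ and the posterior variance $v_r=A^2-M_r^2$ satisfy $dM_r=v_r\,d\widetilde W_r$, with $\widetilde W$ the innovations Brownian motion. So $v_r$ has drift $-v_r^2$ and quadratic variation rate $4v_r^2(A^2-v_r)$. Since $u_A(s-r,v_r)$ is a martingale,
$$\partial_su_A=2v^2(A^2-v)\,\partial_v^2u_A-v^2\,\partial_vu_A .$$

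After a shift, any two-valued input of unit variance has this form with $v=1$ and $A\ge1$. The balanced input has $A=1$; let $v^*_r\in[0,1]$ be its posterior variance. By Itô's formula, the drift of $u_A(s-r,v_r^*)$ is
$$2(v_r^*)^2(1-A^2)\,\partial_v^2u_A\ge0 .$$
Hence $u_A(s,1)\le\mathbf Eu_A(0,v_s^*)=\mathbf Ev_s^*=u_1(s,1)$. Integrating by (3) gives the lemma. ∎

**Lemma A.3.** *If $S$ takes at most $k$ values and has variance $s$, then $I(S;S+Z)\le c(s)\ln k$.*

*Proof.* We may assume that $S$ takes exactly $k\ge3$ values $x_j$, with probabilities $p_j$. Write $I=I(S;S+Z)$.

*The case $s\le3k-\frac32$.* By the capacity bound and Lemma A.1, it suffices to prove
$$\tfrac12\ln(1+s)\le(1-e^{-s/2})\ln k .\tag{4}$$
For $k=3$, the right side minus the left has a derivative with the sign of $(1+s)e^{-s/2}\ln3-1$. So the difference first increases and then decreases. It is zero at $s=0$ and positive at $s=7.5$, where the two sides are $1.0700\ldots$ and $1.0727\ldots$. Thus (4) holds for all $k\ge3$ when $s\le7.5$.

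For $7.5<s\le3k-\frac32$ we have $k\ge4$, and
$$\tfrac12\ln(1+s)\le\tfrac12\ln(3k)\le0.976\ln k\le(1-e^{-s/2})\ln k .$$

*The case $s>3k-\frac32$.* Suppose that $I>c(s)\ln k$. With $F(x)=x\ln x-x+1\ge0$, this reads
$$\frac1k\sum_jF(kp_j)+H(S\mid S+Z)=\ln k-I<(1-c(s))\ln k .\tag{5}$$
By Lemma A.1, every $j$ then satisfies
$$F(kp_j)<k\ln k\;e^{-(3k-3/2)/2}\le3\ln3\;e^{-3.75}<0.078<F(0.6).$$
So $p_j>0.6/k$ for all $j$.

Let $\Delta=|x_i-x_j|$ be the smallest gap between values. The uniform law on the $k$ values has variance at least $(k^2-1)\Delta^2/12$. Therefore $s\ge0.6(k^2-1)\Delta^2/12\ge0.4\Delta^2$, that is, $\Delta^2/4\le5s/8$.

Keeping only the uncertainty between $x_i$ and $x_j$, and using Lemma A.1 again,
$$\begin{aligned}H(S\mid S+Z)&\ge\int\mathcal H\big(p_i\varphi(y-x_i),\,p_j\varphi(y-x_j)\big)dy\\&\ge\frac{1.2\ln2}{k}\big(1-c(\Delta^2/4)\big)\ \ge\ \frac{1.2\ln2}{k}\,e^{3s/16}(1-c(s)).\end{aligned}$$
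This contradicts (5) provided $1.2\ln2\cdot e^{(9k-4.5)/16}\ge k\ln k$. At $k=3$ the two sides are $3.39\ldots$ and $3.29\ldots$. Each increment of $k$ multiplies the left side by more than $1.75$ and the right side by less than $1.69$. ∎

*Proof of Theorem 1.* Rescale so that $Y=S+Z$ with $S=f(X)$ and $\operatorname{Var}S=s$. Fix a partition $P$ of size $k$.

Suppose that $W$ is a random variable such that $(S,W)$ is independent of $Z$, and $S$ takes at most $k$ values given $W$. Lemma A.3 and the concavity and monotonicity of $c$ give
$$I(S;Y\mid W)\le\mathbf E\,c(\operatorname{Var}(S\mid W))\ln k\le c(s)\ln k .\tag{6}$$
We construct such a $W$ for each axis.

*Partitions of the $x$-axis.* Let $U=X|_P$. Take $W=(S_1,\dots,S_k)$ independent of $(U,Z)$, where $S_j$ has the law of $S$ given $U=j$. Replacing $S$ by $S_U$ does not change the law of $(U,S,Y)$. Since $W$ is independent of $U$,
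$$I(U;Y)\le I(U;Y\mid W)\le I(S;Y\mid W).$$

*Partitions of the $y$-axis.* Let $V=Y|_P$, so that $I(X;V)=I(S;V)$. We use the support reduction familiar from [17]. First let $S$ have finite support. The laws on this support that give $V$ its present distribution form a polytope defined by $k$ linear equations. Each vertex therefore has at most $k$ atoms. Write the law of $S$ as a mixture of vertices, and let $W$ be the label of the vertex. Then $W$ is independent of $V$, and
$$I(S;V)=I(S,W;V)=I(S;V\mid W)\le I(S;Y\mid W).$$

For general $S$, approximate it by finitely valued conditional expectations, whose variances are at most $s$. If $\pi_P(x)$ is the law of $(x+Z)|_P$, then
$$I(S;V)=H(\mathbf E\pi_P(S))-\mathbf EH(\pi_P(S)),\tag{7}$$
which is continuous under weak convergence of $S$.

In both cases (6) gives the upper bound. For a balanced step, cutting the $x$-axis at the step gives information $c(s)\ln2$. ∎

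## B Proof of Theorem 2

The case $\rho=0$ is trivial. Otherwise, by symmetry and rescaling, it suffices to prove the following statement.

**Theorem.** *Let $Y$ and $Z$ be independent standard normals and let $X=\sqrt s\,Y+Z$. For every partition $P$ into $k$ intervals, $I(X;Y|_P)\le g(s)\ln k$, with equality for the median cut.*

Throughout, $\theta=(1+s)^{-1/2}$, $g=g(s)$ and $\gamma=1-g$. We study a single cut and then dispose of weak dependence. For strong dependence we bound cuts inside an interval and argue by induction on $k$.

Let $\lambda=\varphi/(1-\Phi)$ be the normal hazard function. It is convex and satisfies $0<\lambda'<1$ [18]. It is also log-concave, since $(\ln\lambda)''=\lambda'-1$. Define
$$\ell(x)=\lambda(x)+\lambda(-x)=\frac{\varphi(x)}{\Phi(x)(1-\Phi(x))},\qquad J(x)=\varphi(x)\ell(x)=\lambda(x)\lambda(-x).$$
Then $\ell$ is even and convex, and $J$ is even and log-concave.

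Let $\chi(p)=\exp(-\Phi^{-1}(p)^2/2)$. This function is symmetric about $\frac12$ and vanishes at 0. It is concave, because $\chi''=-2\pi/\chi$. We need
$$\chi(p)\ge4p(1-p),\qquad \chi(p)\ge1-\tfrac\pi2\,\delta(p).\tag{8}$$
The first inequality restates $\ell\ge\ell(0)$. It implies $(1-\chi)''\le\frac\pi2\delta''$, and integrating twice from $\frac12$ gives the second.

### B.1 A single cut

Given $X$, the variable $Y$ is normal with variance $\theta^2$ and mean $S\sim N(0,1-\theta^2)$. Put
$$e(t,\theta)=H(\mathbf 1\{Y>t\}\mid X)=\mathbf E\,h\big(\Phi((t-S)/\theta)\big).$$
Thus $e(0,\theta)=\gamma\ln2$, and the median cut has information $g\ln2$.

**Lemma B.1.** *The following hold.*

*(a) Every single cut has information at most $g\ln2$.*

*(b) $e(t,\theta)\ge e^{-t^2/2}\,\gamma\ln2$.*

*(c) $\gamma$ is increasing and concave in $\theta$, and $\theta\le\gamma\le\min\{1.044\,\theta,\ 1-0.918(1-\theta)\}$.*

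*(d) If $\theta\le2^{-1/2}$, then $\gamma\le\frac1{2\ln2}-0.951(2^{-1/2}-\theta)$. In particular, $\gamma\le0.6433$ for $\theta\le\frac58$.*

*Proof.* Apply Itô's formula to $h$ of the martingale $\Phi((t-W_\tau)/\sqrt{1-\tau})$ and put $\tau=1-\theta^2$. This gives the first equality below, and completing the square gives the second:
$$\partial_\theta e(t,\theta)=\frac1\theta\,\mathbf EJ\!\left(\frac{t-S}\theta\right)=\varphi(t)\,\mathbf E\,\ell\big(\theta t+\sqrt{1-\theta^2}\,Z\big).\tag{9}$$

The information in the cut is $e(t,1)-e(t,\theta)$. The middle expression in (9) is even and log-concave in $t$, so it is largest at $t=0$. This proves (a).

The last expectation in (9) is even and convex in $t$, so it is smallest at $t=0$. Integrating from $\theta=0$, where $e$ vanishes, proves (b).

At $t=0$, (9) says that $\gamma'(\theta)=\varphi(0)\,\mathbf E\ell(\sqrt{1-\theta^2}Z)/\ln2$, which is positive and non-increasing. We have $\gamma(0)=0$, $\gamma(1)=1$ and $\gamma'(1)=2/(\pi\ln2)>0.918$.

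To bound $\gamma'(0)$, let $\Lambda=\ln(\Phi/(1-\Phi))$. Then $\Lambda'=\ell$, and $\Lambda(Z)$ is logistic with variance $\pi^2/3$. So $\mathbf E\ell(Z)=\mathbf EZ\Lambda(Z)\le\pi/\sqrt3$, which gives $\gamma'(0)<1.044$. Part (c) follows by concavity.

Finally, $\gamma(2^{-1/2})=1/(2\ln2)$, because $\Phi(Z)$ is uniform and $\int_0^1h=\frac12$. The chord from this point to $(1,1)$ has slope greater than $0.951$. A concave function lies below the extension of a chord, which proves (d). ∎

### B.2 Weak dependence

**Lemma B.2.** *The theorem holds when $\theta\ge\frac58$.*

*Proof.* By Lemma B.1(a) we may take $k\ge3$. Conditioning on $Y|_P$ lowers the differential entropy of $Y$ by at most $\ln k$. The conditional entropy power inequality, used as in [19], therefore gives
$$I(X;Y|_P)\le\frac12\ln\frac{1+s}{1+s/k^2}=\ln k-\frac12\ln\big(1+(k^2-1)\theta^2\big).$$
We need $\ln(1+(k^2-1)\theta^2)/\ln k^2\ge\gamma$. The numerator is convex in $\ln k$ and vanishes at $k=1$, so the ratio increases with $k$. It remains to show that
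$$\Psi(\theta):=\frac{\ln(1+8\theta^2)}{\ln9}\ge\gamma .$$

The function $\Psi$ is concave on $[\frac58,1]$, with $\Psi(\frac58)>0.6449$, $\Psi(2^{-1/2})>0.7324$ and $\Psi(1)=1$. On $[\frac58,2^{-1/2}]$, the linear bound in Lemma B.1(d) has endpoint values below $0.6433$ and $0.7214$. On $[2^{-1/2},1]$, the bound $1-0.918(1-\theta)$ has endpoint values $0.7311\ldots$ and $1$. So $\Psi$ lies above each bound on its interval. ∎

### B.3 A cut inside an interval

For a finite measure $\mu$ with a density and with mass on both sides of 0, define
$$\mu_\pm(x)=\int_{\pm r>0}\varphi(x-\sqrt s\,r)\,d\mu(r),\qquad \mathcal E(\mu)=\int\mathcal H(\mu_-(x),\mu_+(x))\,dx .$$
When $\mu$ is a probability law, $\mathcal E(\mu)$ is the entropy of the sign of $r\sim\mu$ given $\sqrt s\,r+Z$. By (1), $\mathcal E$ is an infimum of linear functionals. It is therefore homogeneous and superadditive.

The next lemma says that moving mass toward the cut increases this entropy. It is in the spirit of Lehmann's comparison of experiments [20].

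**Lemma B.3.** *If $\mu((0,r])\ge\nu((0,r])$ and $\mu([-r,0))\ge\nu([-r,0))$ for all $r>0$, then $\mathcal E(\mu)\ge\mathcal E(\nu)$.*

*Proof.* The function $\eta=\mu_+/(\mu_++\mu_-)$ is increasing, since $\mu_+/\varphi$ increases and $\mu_-/\varphi$ decreases. Let $L(r)=-\mathbf E\ln\eta(\sqrt sr+Z)$ for $r>0$, and $L(r)=-\mathbf E\ln(1-\eta(\sqrt sr+Z))$ for $r<0$. On each half-line, $L$ is non-negative and decreasing in $|r|$. Hence
$$\mathcal E(\mu)=\int L\,d\mu\ge\int L\,d\nu\ge\mathcal E(\nu),$$
where the last step is (1). ∎

Now condition $Y$ on an interval $K$ of probability $w$, and cut $K$ at an interior point $t$. Let $p_-$ and $p_+$ be the conditional probabilities of the two sides, and let $p=\min\{p_-,p_+\}$. If $\mu$ is the conditional law of $Y-t$, the information in the cut is
$$I_{\rm cut}=I(X;\mathbf 1\{Y>t\}\mid Y\in K)=h(p)-\mathcal E(\mu).$$

**Lemma B.4.** *We have*
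$$\mathcal E(\mu)\ge\gamma\,\chi(p)\ln2\tag{10}$$
*and*
$$\mathcal E(\mu)\ge\theta\ln2\left[\frac{(1-\theta)\,w}{\chi(wp)}+\frac\theta{4p(1-p)}\right]^{-1}.\tag{11}$$

*Proof of (10).* Let $u_0$ be the normal probability to the left of $K$. Consider the increasing map that carries the standard normal law to its conditioning on $K$. At the $u$-quantile its derivative is $w\chi(u)/\chi(u_0+wu)$. By symmetry and concavity,
$$\chi(u_0+wu)\ge\chi(w\min\{u,1-u\})\ge w\chi(u),\tag{12}$$
so the map is a contraction. It sends $t'=\Phi^{-1}(p_-)$ to $t$. Lemma B.3 with $\nu=N(-t',1)$ gives $\mathcal E(\mu)\ge e(t',\theta)$, and Lemma B.1(b) gives (10).

*Proof of (11).* We start with a bound for Gaussian-shaped measures. If $\nu$ has density $q_0\,e^{-\kappa r^2/2-\beta r}$ with $\kappa>0$, then
$$\mathcal E(\nu)\ge q_0\ln2\,\sqrt{\frac{2\pi}{\kappa+s}}=q_0\ln2\int e^{-(\kappa+s)r^2/2}dr .\tag{13}$$
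For a probability law with $\kappa=1$, this is Lemma B.1(b) together with $\gamma\ge\theta$. The general case follows by homogeneity and by rescaling $r$, which replaces $s$ with $s/\kappa$.

The density of $\mu$ is $q_0e^{-r^2/2-tr}$ on $K-t$, where $q_0=\varphi(t)/w$. Choose $z_\pm$ with $\lambda(z_\pm)=q_0/p_\pm$. Let $\nu$ have density $q_0e^{-r^2/2-z_\pm|r|}$ on $\pm r>0$. Since
$$\int_0^\infty e^{-r^2/2-zr}dr=\frac1{\lambda(z)},$$
the measures $\mu$ and $\nu$ have the same mass on each half-line.

Truncation only removes mass, so $z_+\ge t$ and $z_-\ge-t$. On each half-line, the density of $\mu$ is thus at least that of $\nu$ up to the end of $K-t$, and zero afterwards. Lemma B.3 gives $\mathcal E(\mu)\ge\mathcal E(\nu)$.

Put $z=(z_++z_-)/2\ge0$ and $\beta=(z_+-z_-)/2$. The density of $\nu$ is $q_0e^{-r^2/2-\beta r}e^{-z|r|}$. Moreover $e^{-z|r|}=\mathbf Ee^{-Ar^2/2}$, where $A$ is the time at which a Brownian motion first reaches $z$. So $\nu$ is a mixture of Gaussian-shaped measures. Superadditivity and (13) give
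$$\mathcal E(\nu)\ge q_0\ln2\int e^{-(1+s)r^2/2-z|r|}dr=\frac{2\theta q_0\ln2}{\lambda(\theta z)} .$$

By convexity of $\lambda$,
$$\lambda(\theta z)\le(1-\theta)\lambda(0)+\frac\theta2\big(\lambda(z_+)+\lambda(z_-)\big)=2(1-\theta)\varphi(0)+\frac{\theta q_0}{2p(1-p)} .$$
Finally, $q_0/\varphi(0)=\chi(\Phi(t))/w\ge\chi(wp)/w$ by (12). Combining these bounds gives (11). ∎

For the rest of this appendix we assume $\theta\le\frac58$. By Lemma B.1(d), this implies
$$g\ge0.54\,\gamma,\qquad 1/\gamma\ge1.54 .$$

**Lemma B.5.** *Every cut satisfies*
$$I_{\rm cut}\le g\,h(p)+0.09\,\gamma\,\delta(p)\le g\ln2 .\tag{14}$$
*If $w\le0.78$, then moreover*
$$I_{\rm cut}\le g\ln2-0.009\,\gamma .\tag{15}$$

*Proof.* Since $\frac\pi2\ln2<1.09$, (8) gives $\chi(p)\ln2\ge h(p)-0.09\,\delta(p)$. With (10), this yields
$$I_{\rm cut}\le g\,h(p)+0.09\gamma\,\delta(p)\le g\ln2-0.45\,\gamma\,\delta(p).$$
This proves (14). It also proves (15) when $p\le0.4$, because then $\delta(p)\ge0.02$.

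It remains to treat $y=1-2p\in[0,0.2]$, where we use (11). The ratio $w/\chi(wp)$ increases with $w$, and it is at most $1/(4p(1-p))$ by (12) and (8). So the bracket in (11) is largest at $w=0.78$ and $\theta=\frac58$, where it equals
$$\frac{0.2925}{\chi(0.78p)}+\frac{0.625}{1-y^2}.$$

The first term is convex in $y$. By (8), $\chi(0.39)>0.9616$ and $\chi(0.312)>0.8861$, so this term is at most $0.3042+0.13y$. The second term is at most $0.625+0.652y^2$. Using $\gamma\le1.044\,\theta$ and $1/x\ge2-x$, we obtain
$$\frac{\mathcal E(\mu)}\gamma\ge\frac{\ln2}{0.9701+0.136y+0.681y^2}\ge\ln2+0.020-0.095y-0.473y^2 .$$

Also $\delta(p)/\gamma\ge0.77y^2$. Therefore
$$\frac{\delta(p)+\mathcal E(\mu)}\gamma\ge\ln2+0.020-0.095y+0.297y^2\ge\ln2+0.012 .$$
Since $I_{\rm cut}=\ln2-\delta(p)-\mathcal E(\mu)$, this proves (15). ∎

### B.4 The induction

The last lemma shows that the loss in (15) pays for an unbalanced cut.

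**Lemma B.6.** *Let $\alpha\in[\frac25,\frac23]$. Then $\delta(q)-6\,d(q\|\alpha)$ is at most $q/10$ for all $q\in[0,1]$, and at most 0 for $q\ge0.78$.*

*Proof.* The inequality $h(q)+qx+(1-q)x'\le\ln(e^x+e^{x'})$ gives
$$\delta(q)-6\,d(q\|\alpha)-\frac q{10}\le\ln2+5\ln\big(e^{-0.02}\alpha^{1.2}+(1-\alpha)^{1.2}\big).$$
The argument of the last logarithm is convex in $\alpha$. It equals $0.8681\ldots$ at $\alpha=\frac25$ and $0.8701\ldots$ at $\alpha=\frac23$. Both are below $2^{-1/5}=0.8705\ldots$, which proves the first claim.

For $q\ge0.78$ the worst case is $\alpha=\frac23$. The function $\delta(q)-6\,d(q\|\frac23)$ is concave and is positive at $q=\frac23$. It is negative at $q=0.78$, where $\delta<0.167$ and $d>0.031$. So it stays negative from there on. ∎

*Proof of the theorem for $\theta\le\frac58$.* For an interval $K$ divided into $k$ intervals of positive probability, let $I_K$ be the information between $X$ and the bin of $Y$, conditional on $Y\in K$. We prove by induction on $k$ that

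- $I_K\le g\ln k$ always;
- $I_K\le g\ln k-0.009\gamma$ if $k$ is even and $\mathbf P(Y\in K)\le0.78$.

The case $k=1$ is trivial. If $k$ is even, cut $K$ into two groups of $k/2$ bins. The chain rule gives $I_K\le I_{\rm cut}+g\ln(k/2)$, and both claims follow from Lemma B.5.

If $k\ge3$ is odd, cut $K$ into groups of $(k-1)/2$ and $(k+1)/2$ bins. One group has an even number $\alpha k$ of bins, with $\alpha\in[\frac25,\frac23]$. Let $q$ be its conditional probability, which is at least its unconditional probability. The chain rule, (14) and the induction hypothesis give
$$\begin{aligned}I_K&\le g\,h(q)+0.09\gamma\,\delta(q)+qg\ln(\alpha k)+(1-q)g\ln((1-\alpha)k)-0.009\gamma\,q\,\mathbf 1\{q\le0.78\}\\&=g\ln k-g\,d(q\|\alpha)+0.09\gamma\,\delta(q)-0.009\gamma\,q\,\mathbf 1\{q\le0.78\}\\&\le g\ln k+0.09\gamma\Big[\delta(q)-6\,d(q\|\alpha)-\frac q{10}\mathbf 1\{q\le0.78\}\Big].\end{aligned}$$
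The bracket is non-positive by Lemma B.6, which completes the induction. Taking $K=\mathbb R$ proves the theorem for $\theta\le\frac58$, and Lemma B.2 covers the remaining values. ∎

## C Proof of Theorem 3

The balanced step belongs to every $\mathcal Q_b$ by Proposition 2(a). So Theorem 1 shows that the upper endpoint of the reliable interval is $c(s)$. We prove the lower bound and then its sharpness.

*The lower bound.* Let $\psi(u)=1-h(\Phi(\sqrt u))/\ln2$. The cut at the median $m$ of $Y$ has score $\mathbf E\,\psi((f(X)-m)^2/\sigma^2)$.

The concavity of $\psi$ is used in [11]. Here is a short proof in the notation of Appendix B. For $r>0$,
$$2\ln2\;\psi'(r^2)=\frac{\varphi(r)\Lambda(r)}r=\int_0^1\varphi(r)\ell(rx)\,dx=\int_0^1J(rx)\,e^{-r^2(1-x^2)/2}dx ,$$
and the last expression decreases to 0 as $r$ grows.

Since $\psi(0)=0$, it follows that $\psi(u)=\int\min\{u,a\}\,d\zeta(a)$ for the positive measure $d\zeta=-d\psi'$. Integrating the inequality of Definition 3.2 against $\zeta$ gives
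$$\mathbf E\,\psi\big((f(X)-m)^2/\sigma^2\big)\ge\mathbf E\,\psi(bsZ^2)=g(bs).$$

*Sharpness.* Let $b>0$. Let $G$ be standard normal, $X=\Phi(G)$ and $\sigma^2=1/s$. Define $f_n(X)=\sqrt b\,G$ when $|G|\le n$, and $f_n(X)=C_n\sqrt b\,G$ otherwise, where $C_n\ge1$ is chosen to make the variance 1.

This signal is symmetric and satisfies $|f_n(X)|\ge\sqrt b\,|G|$. The relationship therefore lies in $\mathcal Q_b$, and its signal-to-noise ratio is $s$. It is within total variation distance $\mathbf P(|G|>n)$ of $(\Phi(G),\sqrt b\,G+\sigma Z)$. The latter pair has $\mathrm{MIC}_*=g(bs)$, by Theorem 2 and the invariance of (2) under increasing maps. By continuity, the scores of our relationships tend to $g(bs)$.

The case $b=0$ follows by letting $b\downarrow0$. Finally, $y\in[g(bs),c(s)]$ exactly when $s\ge c^{-1}(y)$ and $bs\le g^{-1}(y)$. This gives the interpretable interval. ∎

## D Proof of Theorem 4

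The infimum in the theorem is $a=\inf_{\mathcal F}\mathbf E|T|$.

*Suppose that $a>0$.* Since $T$ has mean 0 and variance 1, the Cauchy–Schwarz inequality gives
$$a/2\le\mathbf E\max\{T,0\}\le a/4+\mathbf P(T>a/4)^{1/2}.$$
So $\mathbf P(T>a/4)\ge a^2/16$, and likewise $\mathbf P(T<-a/4)\ge a^2/16$.

Cut the $y$-axis at $\mathbf EY$. Given $X$, the upper bin has probability $\Phi(\sqrt s\,T)$. For $s\ge1$, Pinsker's inequality gives
$$\mathrm{MIC}_*\ge2\operatorname{Var}\Phi(\sqrt s\,T)\ge y_0:=\frac{a^2}8\big(\Phi(a/4)-\tfrac12\big)^2>0 .$$
If $y<y_0$, the interpretable interval at $y$ therefore lies in $[0,\frac12]$. If $y\ge y_0$, Theorem 1 shows that its left endpoint is at least $c^{-1}(y_0)/(1+c^{-1}(y_0))$. In both cases the length is bounded away from 1.

*Suppose that $a=0$.* The pair $(X,\sqrt sT+Z)$ is within total variation distance $\sqrt s\,\mathbf E|T|$ of the independent pair $(X,Z)$. By uniform continuity, every reliable interval has left endpoint 0.

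Fix one signal in $\mathcal F$ and a value $r_0\in(0,1)$. Let $y\in(0,1)$ be the score of that signal at $R^2=r_0$. By Proposition 3, $y$ belongs to the reliable interval at every $r\ge r_0$. The worst-case length is thus at least $1-r_0$, and $r_0$ was arbitrary. ∎

## E Proof of Theorem 5

We find the limiting law of the signal, and then pass to the limit in (2).

*The limiting law.* A stationary Gaussian process whose covariance tends to zero is ergodic [21]. The density of $X_a$ is proportional to $w_a(x)$, where $w_a=1$ for the uniform design and $w_a(x)=(a^2+\xi'(x/a)^2)^{1/2}$ for the arc-length design. In the second case $w_a(x)$ is within $a$ of $|\xi'(x/a)|$.

Let $w=1$ or $w=|\xi'(0)|$ accordingly, so that $0<\mathbf Ew<\infty$. By stationarity, $\xi(0)$ and $\xi'(0)$ are uncorrelated, hence independent. The ergodic theorem gives, almost surely and for all $x\in[0,1]$,
$$\int_0^xF(f_a(u))\,w_a(u)\,du\longrightarrow x\,\mathbf EF(\xi(0))\,\mathbf Ew .$$
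This holds simultaneously for $F(t)=1,t,t^2$ and for $F$ in a countable convergence-determining class.

Fix such a path, and let $T_a$ be the standardized signal. Then $(X_a,T_a)$ converges in law to $(U,G)$, where $U$ is uniform and $G$ is an independent standard normal. Fix $s>0$ and put $Y_a=\sqrt s\,T_a+Z$. By the capacity bound, partitions larger than some $k_0(s)$ score at most $g(s)$. It suffices to treat each fixed size $k$.

*Partitions of the $y$-axis.* As $P$ ranges over partitions of size $k$, the functions $\pi_P$ and $H(\pi_P)$ in (7) are uniformly bounded and equicontinuous. So $I(X_a;Y_a|_P)$ converges to $I(G;(\sqrt sG+Z)|_P)$ uniformly in $P$. By Theorem 2 the limit is at most $g(s)\ln k$, with equality for the median cut.

*Partitions of the $x$-axis.* For an interval $A\subset[0,1]$, the function $y\mapsto\mathbf E[\mathbf 1_A(X_a)\varphi(y-\sqrt sT_a)]$ converges pointwise to $|A|\,\mathbf E\varphi(y-\sqrt sG)$. Scheffé's lemma gives convergence in $L^1$. Approximating the endpoints of $A$ from a finite grid makes this convergence uniform in $A$.

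Hence $(X_a|_P,Y_a)$ approaches an independent pair in total variation, uniformly over partitions of size $k$. It follows that $I(X_a|_P;Y_a)\to0$ uniformly over these partitions.

*Uniformity in the noise level.* We have shown that $\mathrm{MIC}_*(X_a,Y_a)\to g(s)$ for every $s$. By Proposition 3, the left side is a non-decreasing function of $s$ with values in $[0,1]$. The limit is continuous and increases from 0 to 1, so the convergence is uniform in $s$. ∎
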